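# A three-term conjugate gradient method with asymptotically least risk among rotation-equivariant portfolios for Gaussian returns

Claude

*Autonomous unpublished manuscript*

**Abstract:** A conjugate gradient (CG) method used for portfolio selection minimizes a sample variance, whereas the investor bears the true variance. We determine how small the true variance can be made, and we give a CG method that reaches this value. We assume $m$ independent Gaussian observations of $n$ assets, with $n/m\to c\in(0,\infty)$ and covariance eigenvalues bounded away from zero and infinity. When the spectral distributions converge, we find in closed form the limiting minimax variance for an investor who is told the covariance matrix up to a rotation fixing the budget vector. This is also the least limiting expected variance of any portfolio rule equivariant under those rotations. We then add a third term to the sample CG direction, which makes the directions asymptotically conjugate for the unknown true covariance. The resulting method uses only the data. For each fixed $k$, its limiting variance after $k$ iterations is within $O(k^{-2/9})$ of the minimax value, uniformly over the class. An example shows that it can improve on oracle nonlinear eigenvalue shrinkage by an arbitrarily large factor. We also treat linear regression and markets with a known, fixed number of dominant factors whose span stays away from the budget vector.

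**Keywords:** conjugate gradient method; three-term direction; portfolio selection; out-of-sample risk; minimax estimation; random matrices

**Mathematics Subject Classification:** 65K10, 91G10, 62C20, 60B20

## 1. Introduction

The subject of this paper is the minimum-variance problem

$$\min_{w\in\mathbb R^n} w^T\Sigma w\quad\text{subject to}\quad b^Tw=1, \tag{1.1}$$

where $\Sigma$ is the covariance matrix of the returns and $b$ is a known unit vector. For the usual budget constraint, $b=(1,\dots,1)^T/\sqrt n$ and the portfolio is $w/\sqrt n$. The matrix $\Sigma$ is unknown. One observes an $m\times n$ matrix $X$ of past returns and forms $S=X^TX/m$.

In [16], Malik et al. proposed the hybrid three-term CG method HTHP and applied it to (1.1) with an estimated covariance matrix. They reported the minimum of the estimated variance as the risk of the portfolio. With five stocks and two years of daily data, replacing $\Sigma$ by an estimate has little effect. CG methods are meant for large problems, however, and there the effect does not vanish. For Gaussian returns with $n/m\to c<1$, the exact minimizer of $w^TSw$ asymptotically has $1/(1-c)$ times the optimal true variance [4]. Faster convergence on the sample problem therefore need not give a safer portfolio. This raises two questions. How low can the true risk be made from the data? Can a short CG recurrence reach that level?

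Earlier work answers the first question within particular families of portfolios. Bodnar et al. [4] optimized shrinkage towards a fixed portfolio, and Rubio et al. [19] optimized the ridge portfolios, which are proportional to $(S+sI)^{-1}b$. Building on Ledoit and Péché [14], Ledoit and Wolf [15] found the optimal nonlinear shrinkage of the sample eigenvalues when the target vector has a rotation-invariant law independent of the data. That hypothesis leaves out any alignment between $b$ and $\Sigma$. Kelly et al. [13] combined ridge portfolios by cross-validation. In regression with uncorrelated features of equal variance, Dicker [9] proved that ridge is asymptotically minimax over spheres.

On the second question, DeMiguel et al. [8] proposed stopping CG early. In signal processing, Rubio and Mestre [18] used random matrix theory to estimate the best coefficients of a filter in a sample Krylov space. Their work is the closest predecessor of our algorithm. Risk estimates along iterative methods were studied in [1, 17], and the risks of CG and ridge regression were compared in [12]. To our knowledge, no previous result decides whether, for a general pair $(\Sigma,b)$, a rule outside these families can do better. The following benchmark makes the question precise.

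**Definition 1.** A *rule* is a measurable, possibly randomized, function $w$ of $X$ with $b^Tw=1$. Let $\mathcal G$ be the group of orthogonal matrices $O$ with $Ob=b$. A rule is *equivariant* if $w(XO^T)$ has the same law as $Ow(X)$ for every $X$ and every $O\in\mathcal G$. For Gaussian data, put

$$R_n^*(\Sigma)=\inf_w\ \sup_{O\in\mathcal G}\ \mathbb E_{O\Sigma O^T}\big[w^TO\Sigma O^Tw\big],$$

where the infimum is over all rules.

Thus $R_n^*$ is the minimax risk of an investor who is told every eigenvalue of $\Sigma$ and the angle between $b$ and every eigenspace. An equivariant rule has the same risk for all $O$, so its expected variance at $\Sigma$ itself is at least $R_n^*(\Sigma)$. Ridge portfolios, eigenvalue shrinkage, shrinkage towards $b$ and early-stopped CG from $b$ are equivariant. They remain so when tuned by cross-validation.

Our results assume Gaussian returns, $n/m\to c\in(0,\infty)$, and eigenvalues in a fixed interval $[t_-,t_+]\subset(0,\infty)$. The contributions are as follows.

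(1) When the spectral distributions converge, $R_n^*\to R$, where

$$\frac1R=\mathbb E\left[\frac1{\mathbb E[\tau\mid\Lambda]}\right]. \tag{1.2}$$

Here $\tau$ is an eigenvalue of $\Sigma$ drawn with the weights induced by $b$, and $\Lambda$ is an explicit noisy version of $\tau$ (Theorem 2). For comparison, full knowledge of $\Sigma$ gives the variance $1/\mathbb E[1/\tau]$, and $w=b$ gives $\mathbb E\tau$. The lower bound over all rules is the main result of the paper.

(2) A three-term CG recurrence produces directions that are asymptotically $\Sigma$-conjugate. At each fixed iteration, it asymptotically minimizes the true variance over the sample Krylov space and estimates that variance consistently (Theorem 1).

(3) The limiting variance after $k$ iterations exceeds $R$ by at most $Ck^{-2/9}$, where $C$ depends only on $c$ and $t_\pm$. Hence a method that is told nothing about $\Sigma$ comes arbitrarily close to the benchmark in a number of iterations independent of $n$ (Corollary 1).

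Section 2 presents the algorithm, and Section 3 proves its convergence and optimality. Section 4 compares it with shrinkage in explicit examples. Section 5 gives two applications, and Section 6 concludes.

## 2. Formulation and algorithm

We first recall the linear CG method [11] for $\frac12x^TSx-b^Tx$. It starts from $g_0=-b$, $d_0=b$ and sets

$$g_{k+1}=g_k+\alpha_kSd_k,\qquad d_{k+1}=-g_{k+1}+\beta_{k+1}d_k, \tag{2.1}$$

where

$$\gamma_k=d_k^TSd_k,\qquad \alpha_k=\frac{\|g_k\|^2}{\gamma_k},\qquad \beta_{k+1}=\frac{\|g_{k+1}\|^2}{\|g_k\|^2}. \tag{2.2}$$

As long as no denominator vanishes, $d_i^TSd_j=\gamma_i\delta_{ij}$, and $d_k=q_k(S)b$ for a polynomial $q_k$ of degree $k$.

We want conjugacy with respect to $\Sigma$ instead. Draw a probe $\zeta\sim N(0,I_n)$ independently of $X$. Run (2.1) with the same scalars from $g_0'=-\zeta$, $d_0'=\zeta$, and put

$$\kappa_k=\zeta^T(g_k'+\zeta)/m. \tag{2.3}$$

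This is a randomized trace estimate of the kind used in [10]. Starting from $\tilde g_0=-b$, $\tilde d_0=b$, define the three-term direction

$$\tilde g_{k+1}=\tilde g_k+\alpha_kS\tilde d_k,\qquad \tilde d_{k+1}=-\tilde g_{k+1}+\beta_{k+1}\tilde d_k-\kappa_{k+1}b. \tag{2.4}$$

**Algorithm 1: Three-term CG method for the true variance**

**Input:** $S$, $b$ and the number of iterations. Draw $\zeta$, initialize the three recurrences, and set $x_{-1}=0$, $k=0$.

**Step 1:** Compute $\gamma_k$. If $\gamma_k=0$, stop and return $b/\|b\|^2$.

**Step 2:** Set

$$x_k=x_{k-1}+\frac{b^T\tilde d_k}{\gamma_k}\tilde d_k,\qquad w_k=\frac{x_k}{b^Tx_k},\qquad \hat R_k=\frac1{b^Tx_k}.$$

If the last iteration has been reached, return the portfolio $w_k$ and the risk estimate $\hat R_k$.

**Step 3:** Update the three recurrences by (2.1)–(2.4).

**Step 4:** Increase $k$ by one and return to Step 1.

An iteration needs three products with $S$ and a fixed number of vectors.

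To describe the effect of the third term, define a linear map $\mathcal A_n$ on polynomials in $\lambda$ by

$$\mathcal A_n1=1,\qquad \mathcal A_n(\lambda q)=\lambda\,\mathcal A_nq+\frac1m\zeta^TSq(S)\zeta. \tag{2.5}$$

It preserves degrees and leading coefficients, so it is invertible. By (2.1),

$$q_{k+1}=1-\lambda\sum_{j\le k}\alpha_jq_j+\beta_{k+1}q_k.$$

Applying $\mathcal A_n$ and comparing with (2.3) and (2.4), we obtain by induction

$$\tilde d_k=(\mathcal A_nq_k)(S)\,b. \tag{2.6}$$

## 3. Convergence result

All limits are taken along a sequence of dimensions tending to infinity.

**Assumption 1.** The rows of $X$ are independent $N(0,\Sigma)$ vectors, $n/m\to c\in(0,\infty)$, and the eigenvalues of $\Sigma$ lie in a fixed interval $[t_-,t_+]\subset(0,\infty)$.

**Assumption 2.** Let $(t_i,e_i)$ be orthonormal eigenpairs of $\Sigma$. The probability measures $\frac1n\sum_i\delta_{t_i}$ and $\sum_i(e_i^Tb)^2\delta_{t_i}$ converge weakly to $H$ and $\nu$, respectively.

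No relation between $H$ and $\nu$ is required. In particular, $b$ may have positive weight on isolated eigenvalues. Under Assumption 1, Assumption 2 always holds along a subsequence.

Write $X/\sqrt m=Y\Sigma^{1/2}$, where $Y$ has independent $N(0,1/m)$ entries. We use the standard facts that $\|Y\|\le2+\sqrt c$ with probability tending to one and that every moment of $\|Y\|$ is bounded.

### 3.1. The limiting risk

We use the Marchenko–Pastur theorem in the form given in [21]. The eigenvalue distribution of $XX^T/m$ converges weakly in probability to a compactly supported law $F$. For $z\in\mathbb C^+$, the function $\omega(z)=-1\big/\int(s-z)^{-1}F(ds)$ takes values in $\mathbb C^+$ and satisfies

$$z=\omega+c\int t\,dH-c\int\frac{t^2}{t-\omega}\,dH. \tag{3.1}$$

Taking imaginary parts gives

$$c\int\frac{t^2}{|t-\omega|^2}\,dH=1-\frac{\operatorname{Im}z}{\operatorname{Im}\omega}. \tag{3.2}$$

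The next lemma and the kernel constructed after it follow ideas of Biane [2, 3].

**Lemma 1.** *We have $|\omega(z)-z|\le(c+\sqrt c)t_+$. On bounded subsets of $\mathbb C^+$,*

$$|\omega(z)-\omega(z')|\le C|z-z'|^{1/3},$$

*where $C$ depends only on the set, $c$ and $t_\pm$. In particular, $\omega$ extends continuously to $\mathbb R$.*

*Proof.* The first bound follows from (3.1), (3.2) and the Cauchy–Schwarz inequality. With $\omega'=\omega(z')$, subtraction in (3.1) gives $z-z'=(\omega-\omega')\Theta$, where

$$\Theta=1-c\int\frac{t^2\,dH}{(t-\omega)(t-\omega')}.$$

By (3.2) and the boundedness of $\omega,\omega'$,

$$\operatorname{Re}\Theta\ge\frac c2\int\left|\frac t{t-\omega}-\frac t{t-\overline{\omega'}}\right|^2dH\ge C^{-1}|\omega-\overline{\omega'}|^2. \tag{3.3}$$

Since $|\omega-\overline{\omega'}|\ge|\omega-\omega'|$, the claim follows. □

Call $\mathcal B=\{\lambda\in\mathbb R:\operatorname{Im}\omega(\lambda)>0\}$ the *bulk*. It is open, and (3.1)–(3.3) hold on it by continuity. There $F$ has the positive continuous density $\operatorname{Im}\omega/(\pi|\omega|^2)$. Hence $\mathcal B$ is a bounded subset of $(0,\infty)$.

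For real $t$, the function $1/(t-\omega(z))$ maps $\mathbb C^+$ into itself and is asymptotic to $-1/z$. Therefore there is a probability measure $\mu_t$ with

$$\int\frac{\mu_t(d\lambda)}{\lambda-z}=\frac1{t-\omega(z)}.$$

Take imaginary parts, multiply by $|t-\omega(z)|^2$, and let $\operatorname{Im}z\downarrow0$. Stieltjes inversion and Lemma 1 give

$$|t-\omega(\lambda)|^2\mu_t(d\lambda)=\pi^{-1}\operatorname{Im}\omega(\lambda)\,d\lambda. \tag{3.4}$$

Let $\tau$ have law $\nu$, and let $\Lambda$ have conditional law $\mu_\tau$ given $\tau$. Put $\psi(\Lambda)=1/\mathbb E[\tau\mid\Lambda]$. By (3.4), $\tau=\omega(\Lambda)$ almost surely on $\{\Lambda\notin\mathcal B\}$. On $\mathcal B$ we have $\psi=\Psi\circ\omega$, where

$$\Psi(\omega)=\frac{\int|t-\omega|^{-2}d\nu}{\int t\,|t-\omega|^{-2}d\nu}.$$

Define $R$ by (1.2), and define $R_k$ by

$$\frac1{R_k}=\max_{\deg q\le k}\mathbb E\big[2q(\Lambda)-\tau q(\Lambda)^2\big]=\frac1R-\min_{\deg q\le k}\mathbb E\big[\tau\,(q-\psi)(\Lambda)^2\big]. \tag{3.5}$$

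Lemma 3 below shows that $\Lambda$ is bounded. Clearly $t_-\le R\le R_k\le R_0=\mathbb E\tau\le t_+$.

### 3.2. A limit model

Consider the real Hilbert spaces

$$\mathcal F_0=L^2(\nu),\qquad \mathcal F_{j+1}=L^2(H)\otimes\mathcal F_j,\qquad \mathcal F=\bigoplus_{j\ge0}\mathcal F_j.$$

We call $\mathcal F_j$ *level* $j$. Let $\Omega=1\in\mathcal F_0$, let $D$ be multiplication by the variable of the first tensor factor, and let $\ell x=1\otimes x$. Then $\ell^*\mathcal F_0=0$ and

$$\ell^*h(D)\ell=\Big(\int h\,dH\Big)I. \tag{3.6}$$

Put

$$\mathsf Y=I+\sqrt c\,\ell^*,\qquad \mathsf X=\mathsf YD^{1/2},\qquad \mathsf S=\mathsf X^*\mathsf X,\qquad \mathsf K=\mathsf X\mathsf X^*.$$

This is a Fock space model [22] that extends the bidiagonal form of a Gaussian matrix [20]. We justify it by Gaussian conditioning, as in [5].

**Lemma 2.** *Let $W$ be a fixed product of continuous functions of $\Sigma$, continuous functions of $S$, and projections $1_B(S)$. Here each $B$ is an interval whose endpoints are not eigenvalues of $\mathsf S$. Let $\mathsf W$ be the same product formed from $D$ and $\mathsf S$. Then $b^TWb\to\langle\Omega,\mathsf W\Omega\rangle$ in probability.*

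*Proof.* First suppose that no projections occur. By polynomial approximation, it suffices to treat products of $Y^TY$ and continuous functions of $\Sigma$. Write $u\approx v$ when $\|u-v\|\to0$ in probability.

Choose finite families $\mathcal E_0$ and $\mathcal E$ of continuous functions, each containing $1$, that are orthonormal in $L^2(\nu)$ and $L^2(H)$, respectively. Call their tensor products *basic*. Take the families large enough that every partial product of $\mathsf W$ applied to $\Omega$ lies in the span of the basic tensors. Define linear maps $J$ and $J'$ from this span to $\mathbb R^n$ and $\mathbb R^m$ recursively by

$$Jh=h(\Sigma)b\quad(h\in\mathcal E_0),\qquad J'x=YJx-\sqrt c\,J'\ell^*x,$$

$$\xi_x=c^{-1/2}(Y^TJ'x-Jx),\qquad J(h\otimes x)=h(\Sigma)\xi_x\quad(h\in\mathcal E).$$

Then $YJ=J'\mathsf Y$ and $Y^TJ'=J\mathsf Y^*$.

We show by induction that both maps send basic tensors to asymptotically orthonormal vectors. Assume this for $J$ on levels at most $j$ and for $J'$ on levels below $j$. Let $U$ and $V$ be the images under $J$ and $J'$ of the levels below $j$. So far $Y$ has been revealed only on $U$, and $Y^T$ only on $V$. Conditionally, $P_{V^\perp}YP_{U^\perp}$ is distributed as the same compression of an independent copy of $Y$.

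Let $x$ be basic of level $j$. For $y$ of lower level,

$$\langle J'y,YJx\rangle=\langle J\mathsf Y^*y,Jx\rangle\to\sqrt c\,\langle y,\ell^*x\rangle.$$

Also $P_UJx\approx0$. Hence $J'x\approx P_{V^\perp}YP_{U^\perp}Jx$. These vectors are asymptotically orthonormal and orthogonal to $V$, which proves the claim for $J'$ on level $j$.

Now reveal $Y$ on the image $U'$ under $J$ of the levels at most $j$. For $y$ of level at most $j$,

$$\langle Jy,Y^TJ'x\rangle=\langle J'\mathsf Yy,J'x\rangle\to\langle y,x\rangle.$$

Hence $\xi_x\approx c^{-1/2}P_{U'^\perp}Y^TP_{V^\perp}J'x$. Up to vanishing errors, the $\xi_x$ of level $j$ are therefore independent $N(0,I/n)$ vectors, independent of the past. For every continuous $h$, it follows that

$$\xi_x^Th(\Sigma)\xi_{x'}\to\delta_{xx'}\int h\,dH,\qquad \xi_x^Th(\Sigma)Jy\to0.$$

This completes the induction.

The same limits, with Assumption 2 on level zero, give $h(\Sigma)Jx\approx Jh(D)x$ whenever $x$ and $h(D)x$ lie in the basic span. Consequently $Wb\approx J\mathsf W\Omega$, as required.

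Finally, replace the projections by continuous functions, one at a time from the right. Suppose that $W'$ has only continuous factors and that $|1_B-f|\le g$ with $f,g$ continuous. Then

$$\|(1_B-f)(S)W'b\|\le\|g(S)W'b\|\to\|g(\mathsf S)\mathsf W'\Omega\|.$$

The limit is arbitrarily small when $0\le g\le1$ is supported close to the endpoints of $B$. It also bounds the corresponding error in the model. □

Put $L=\sqrt c\,D\ell$, so that $\mathsf K=D+L+L^*+c\int t\,dH$. We complexify $\mathcal F$ when needed, with inner products linear in the second argument. With $G=(D-\omega(z))^{-1}$, equations (3.1) and (3.6) give

$$\mathsf K-z=(I+L^*G)(D-\omega)(I+GL),\qquad z\in\mathbb C^+\cup\mathcal B. \tag{3.7}$$

Let

$$(\mathcal Aq)(\lambda)=q(\lambda)+\int s\,\frac{q(\lambda)-q(s)}{\lambda-s}\,F(ds).$$

This map satisfies (2.5) with $\int s\,q(s)F(ds)$ as the last term. Since $\zeta^TS^j\zeta/m\to\int s^jdF$ for $j\ge1$, we have $\mathcal A_n\to\mathcal A$ in probability on polynomials of bounded degree.

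**Lemma 3.** *For $h,h'\in\mathcal F_0$, bounded Borel functions $f$, and polynomials $q$,*

$$\langle h,f(\mathsf K)h'\rangle=\mathbb E[h(\tau)h'(\tau)f(\Lambda)], \tag{3.8}$$

$$D^{1/2}(\mathcal Aq)(\mathsf S)\Omega=q(\mathsf K)D^{1/2}\Omega. \tag{3.9}$$

*In particular, $0\le\Lambda\le t_+(1+\sqrt c)^2$ almost surely. The law of $\Lambda$ has infinite support.*

*Proof.* For $z\in\mathbb C^+$, equations (3.2) and (3.6) give $\|GL\|=\|L^*G\|<1$. Since $L^*Gh'=0$, (3.7) yields

$$(\mathsf K-z)^{-1}h'=(I+GL)^{-1}Gh'.$$

The component of this vector in $\mathcal F_0$ is $Gh'$. Thus the measures on the two sides of (3.8) have the same Stieltjes transform, which proves (3.8) and the bounds on $\Lambda$.

Now let $x=(\mathsf K-z)^{-1}D^{1/2}\Omega$. The last display gives $(D+L)x=\omega x+D^{1/2}\Omega$. We also have $D+L=D^{1/2}\mathsf X^*$ and $\mathsf X\Omega=D^{1/2}\Omega$. The latter implies $z(\mathsf S-z)^{-1}\Omega=\mathsf X^*x-\Omega$. Therefore

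$$\frac z{\omega(z)}D^{1/2}(\mathsf S-z)^{-1}\Omega=(\mathsf K-z)^{-1}D^{1/2}\Omega. \tag{3.10}$$

Since $z/\omega=1-\int s(s-z)^{-1}dF$, this is (3.9) for $q(\lambda)=(\lambda-z)^{-1}$. Expansion in powers of $1/z$ proves (3.9) for polynomials.

Finally, $\mathsf K^j\Omega$ has the nonzero component $L^j\Omega$ on level $j$ and no component on higher levels. These vectors are linearly independent, so the support is infinite. □

### 3.3. Convergence of the method

**Theorem 1.** *Let Assumptions 1 and 2 hold, and fix $k$. With probability tending to one, Algorithm 1 completes $k$ iterations. The following statements hold, with limits in probability.*

*(a) Uniformly over nonzero polynomials $q$ of degree at most $k$, the vector $u=(\mathcal A_nq)(S)b$ satisfies*

$$\frac{u^T\Sigma u}{b^TSq(S)^2b}\to1.$$

*Moreover, $\tilde d_i^T\Sigma\tilde d_j-\gamma_i\delta_{ij}\to0$ for $i,j\le k$.*

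*(b) The true variance $w_k^T\Sigma w_k$, the estimate $\hat R_k$, and*

$$\min\big\{w^T\Sigma w:\ b^Tw=1,\ w\in\operatorname{span}(b,Sb,\dots,S^kb)\big\}$$

*all converge to $R_k$.*

*(c) For $k\ge1$, we have $0\le R_k-R\le Ck^{-2/9}$, where $C$ depends only on $c$ and $t_\pm$.*

*Proof.* For a fixed polynomial $q$, Lemmas 2 and 3 give

$$u^T\Sigma u\to\mathbb E[\tau q(\Lambda)^2],\qquad b^TSq(S)^2b\to\mathbb E[\tau q(\Lambda)^2],\qquad b^Tu\to\mathbb E\,q(\Lambda). \tag{3.11}$$

The limiting quadratic form is positive definite, because $\Lambda$ has infinite support. The space of polynomials considered has finite dimension, so the ratio in (a) converges uniformly.

The scalars in (2.2) are rational functions of finitely many moments $b^TS^jb$. By induction, they have finite positive limits. Thus there is no breakdown, and the $q_j$ converge to an orthogonal basis $q_j^\infty$ for the form $\mathbb E[\tau q(\Lambda)^2]$. Equation (2.6) and polarization now prove the rest of (a).

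It follows that both $b^Tx_k$ and $x_k^T\Sigma x_k$ converge to

$$\sum_{j\le k}\frac{(\mathbb E\,q_j^\infty(\Lambda))^2}{\mathbb E[\tau q_j^\infty(\Lambda)^2]}=\frac1{R_k}.$$

The reciprocal of the minimum in (b) is the maximum of $2b^Tu-u^T\Sigma u$ over the Krylov space. By (3.11), it also converges to $1/R_k$. This proves (b).

For (c), let $0<\eta\le1$. Let $\chi$ equal $0$ on $[0,\eta]$ and $1$ on $[2\eta,\infty)$, and be linear in between. Write $[s]$ for the point of $[t_-,t_+]$ nearest to $s$, and put

$$\Psi_\eta(\omega)=\chi(\operatorname{Im}\omega)\Psi(\omega)+\frac{1-\chi(\operatorname{Im}\omega)}{[\operatorname{Re}\omega]}.$$

Since $|\nabla\log\Psi|\le4/\operatorname{Im}\omega$, the function $\Psi_\eta$ is $C/\eta$-Lipschitz. Jensen's inequality and (3.4) give

$$\mathbb E\big[(\psi-\Psi_\eta\circ\omega)(\Lambda)^2\big]\le t_-^{-4}\,\mathbb E\big[|\tau-\omega(\Lambda)|^2;\ \operatorname{Im}\omega(\Lambda)\le2\eta\big]\le C\eta.$$

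By Lemma 1 and Jackson's theorem, some polynomial of degree at most $k$ approximates $\Psi_\eta\circ\omega$ within $Ck^{-1/3}/\eta$ on $[0,t_+(1+\sqrt c)^2]$. Hence (3.5) gives

$$\frac1R-\frac1{R_k}\le C\big(\eta+k^{-2/3}\eta^{-2}\big).$$

Taking $\eta=k^{-2/9}$ proves (c). □

**Remark 1.** Eliminate the constraint in the sample problem with an orthonormal basis of $b^\perp$, and start at $w=b$. The $k$th iterate of HTHP, or of any method whose steps combine gradients at its iterates, is then $p(S)b$ with $\deg p\le k$, whatever the line search. Part (a), with $q=\mathcal A_n^{-1}p$, estimates its true variance consistently. Part (b) shows that no such method is asymptotically better than Algorithm 1 at the same iteration.

### 3.4. Optimality among all rules

A general rule may use the individual sample eigenvectors in any way. We show that this gives no asymptotic advantage over Krylov spaces of bounded dimension. Let $\mathcal K$ be the closure of $\{p(\mathsf S)\Omega:p\text{ a polynomial}\}$. The first step shows that $\mathcal K$ contains the whole positive spectral subspace outside the bulk.

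**Lemma 4.** *Let $E=(0,\infty)\setminus\mathcal B$. If $y\perp\mathcal K$, then $1_E(\mathsf S)y=0$. If $c\le1$, then $\ker\mathsf S=0$. If $c>1$, then $\Omega$ is not orthogonal to $\ker\mathsf S$.*

*Proof.* Let $\mathcal K'$ be the cyclic subspace of $\mathsf K$ generated by $D^{1/2}\Omega$, and put

$$\mathcal M=\operatorname{ran}1_E(\mathsf K)\cap\mathcal K'^\perp.$$

This subspace reduces $\mathsf K$. We prove by induction that it is orthogonal to every level.

Let $h$ be a bounded Borel function on $[t_-,t_+]$. Since $\tau=\omega(\Lambda)$ on $\{\Lambda\in E\}$, there is a bounded Borel $f$ with $1_E(\Lambda)h(\tau)=f(\Lambda)\sqrt\tau$ almost surely. By (3.8), $1_E(\mathsf K)h=f(\mathsf K)D^{1/2}\Omega\in\mathcal K'$. Hence $\mathcal M\perp\mathcal F_0$.

Suppose that $\mathcal M$ is orthogonal to the levels at most $j$. The compression of $\mathsf K$ to the remaining levels is $\mathsf K^H\otimes I_{\mathcal F_j}$, where $\mathsf K^H$ is the model operator for $\nu=H$. The two operators agree on the invariant subspace $\mathcal M$. Therefore $\mathcal M\subset\operatorname{ran}(1_E(\mathsf K^H)\otimes I)$. For bounded $h$, equations (3.8) and (3.2) give

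$$\operatorname{Im}\langle h,(\mathsf K^H-z)^{-1}h\rangle=\operatorname{Im}\omega\int\frac{h^2\,dH}{|t-\omega|^2}\le\frac{\|h\|_\infty^2}{c\,t_-^2}\operatorname{Im}\omega.$$

The spectral measure of $h$ is thus dominated by a multiple of $\operatorname{Im}\omega(\lambda)\,d\lambda$, and it vanishes on $E$. So $1_E(\mathsf K^H)\otimes I$ annihilates $\mathcal F_{j+1}$, and $\mathcal M\perp\mathcal F_{j+1}$. We conclude that $\mathcal M=0$.

If $y\perp\mathcal K$ and $u=1_E(\mathsf S)y$, then $\mathsf Xu\in\mathcal M$. Hence $\mathsf Su=0$, and $u=0$ because $0\notin E$.

If $c\le1$ and $\mathsf Yx=0$, then $x=(-\sqrt c\,\ell^*)^jx\to0$. If $c>1$, the vector $D^{-1/2}\sum_{j\ge0}(-\ell/\sqrt c)^j\Omega$ lies in $\ker\mathsf S$ and has positive inner product with $\Omega$. □

Inside the bulk, $D^{-1}$ is nearly scalar on each narrow spectral band of $\mathsf S$. This is a macroscopic analogue of eigenstate thermalization [6].

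**Lemma 5.** *Let $\mathcal C\subset\mathcal B$ be compact. For every interval $B\subset\mathcal C$ of length at most $\delta\le1$, the projection $\mathsf P=1_B(\mathsf S)$ satisfies*

$$\|\mathsf P[\mathsf S,D^{-1}]\mathsf P\|\le C\delta^{3/2},$$

*where $[\cdot,\cdot]$ is the commutator and $C$ does not depend on $B$ or $\delta$.*

*Proof.* Fix $\lambda\in B$, and put $\omega=\omega(\lambda)$ and $G=(D-\omega)^{-1}$. Both $\lambda$ and $\operatorname{Im}\omega$ are bounded away from zero on $\mathcal C$. By (3.2) and (3.6), $V=G^*L$ is an isometry.

Let $u$ be a real unit vector in the range of $\mathsf P$. Put $x=\mathsf Xu$ and

$$r=\frac{i\bar\omega}{\lambda\operatorname{Im}\omega}(D+L-\omega)x.$$

Since $(D+L)x=D^{1/2}\mathsf Su$, we have

$$\operatorname{Re}r=\lambda^{-1}D^{1/2}\mathsf Su=D^{1/2}u+O(\delta). \tag{3.12}$$

Also $(\mathsf K-\lambda)x=O(\delta)$, so (3.7) gives $r+V^*r=O(\delta)$. Consequently

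$$\|r+Vr\|^2=2\operatorname{Re}\langle r,r+V^*r\rangle=O(\delta).$$

Replace $r$ by $-Vr$ and use (3.6). For each fixed continuous real $h$, this gives

$$\langle r,h(D)r\rangle=\|r\|^2\,c\int\frac{t^2h\,dH}{|t-\omega|^2}+O(\sqrt\delta),$$

$$\langle\bar r,h(D)r\rangle=\langle\bar r,r\rangle\,c\int\frac{t^2h\,dH}{(t-\bar\omega)^2}+O(\sqrt\delta).$$

Take $h=1$ in the second relation and use (3.3) with $\omega'=\omega$. We obtain $\langle\bar r,r\rangle=O(\sqrt\delta)$. By (3.12), it follows that

$$\langle u,h(D)u\rangle=\frac{c\|r\|^2}2\int\frac{t\,h\,dH}{|t-\omega|^2}+O(\sqrt\delta).$$

Comparing $h=1$ with $h=1/t$ gives $\langle u,D^{-1}u\rangle=\rho+O(\sqrt\delta)$, where $\rho$ depends on $\lambda$ but not on $u$. Hence $\|\mathsf P(D^{-1}-\rho)\mathsf P\|=O(\sqrt\delta)$. The lemma follows from

$$\mathsf P[\mathsf S,D^{-1}]\mathsf P=\big[(\mathsf S-\lambda)\mathsf P,\ \mathsf P(D^{-1}-\rho)\mathsf P\big].\qquad\square$$

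For the lower bound we randomize the covariance. Denote the given matrix by $\Sigma_0$, draw $O$ from the Haar measure on $\mathcal G$, and generate $X$ with covariance $\Sigma=O\Sigma_0O^T$. We call this the *randomized model* and write $\mathbb E_X=\mathbb E[\,\cdot\mid X]$. The law of $b^TWb$ does not depend on $O$, so Lemma 2 still applies.

The next lemma is an integration by parts on the orthogonal group, of the type used in [7].

**Lemma 6.** *In the randomized model, let $u$ be a vector and $\Pi$ an orthogonal projection of rank $r\ge2$ with $\Pi b=0$. Suppose that both are functions of $X$. Then*

$$\|\mathbb E_X\Pi\Sigma u\|\le t_+\|\Pi u\|+\frac m{r-1}\,\mathbb E_X\big\|\Pi[S,\Sigma^{-1}]\Pi\Sigma u\big\|.$$

*Proof.* Given $X$, the matrix $O$ has density proportional to $\exp(-\frac m2\operatorname{tr}S\Sigma^{-1})$ with respect to Haar measure. Let $v_1,\dots,v_r$ be an orthonormal basis of the range of $\Pi$, and let $A=v_iv_j^T-v_jv_i^T$. Then $e^{sA}\in\mathcal G$. Along $O\mapsto e^{sA}O$, the derivatives of $\Sigma$ and $\operatorname{tr}S\Sigma^{-1}$ at $s=0$ are $[A,\Sigma]$ and $2v_i^T[S,\Sigma^{-1}]v_j$. Invariance of Haar measure therefore gives

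$$\mathbb E_X\,v_j^T[A,\Sigma]u=m\,\mathbb E_X\big[(v_i^T[S,\Sigma^{-1}]v_j)(v_j^T\Sigma u)\big].$$

Sum over $j$, multiply by $v_i$, and sum over $i$. The result is

$$(r-1)\,\mathbb E_X\Pi\Sigma u=\mathbb E_X\big[\operatorname{tr}(\Pi\Sigma)\Pi-\Pi\Sigma\Pi\big]\Pi u-m\,\mathbb E_X\,\Pi[S,\Sigma^{-1}]\Pi\Sigma u.$$

The matrix $\operatorname{tr}(\Pi\Sigma)\Pi-\Pi\Sigma\Pi$ has norm at most $(r-1)t_+$, which proves the claim. □

We can now show that the data predict no more than the Krylov component of a true gradient.

**Lemma 7.** *Fix a polynomial $p$. Put $y_n=\Sigma p(S)b-b$ and $y=Dp(\mathsf S)\Omega-\Omega$. In the randomized model,*

$$\limsup\ \mathbb E\|\mathbb E_Xy_n\|^2\le\|P_{\mathcal K}y\|^2.$$

*Proof.* Let $y'=y-P_{\mathcal K}y$ and $\varepsilon>0$. Choose a finite union $\mathcal C\subset\mathcal B$ of compact intervals with $\|1_{\mathcal B\setminus\mathcal C}(\mathsf S)y'\|\le\varepsilon$. For small $\delta$, partition $\mathcal C$ into intervals $B$ of lengths between $\delta/2$ and $\delta$. If $c>1$, add one interval $B_0$ of length at most $\delta$ that is disjoint from $\mathcal C$ and has $0$ in its interior. Choose all endpoints outside the countable set of eigenvalues of $\mathsf S$.

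Let $\Pi_B$ project onto $\operatorname{ran}1_B(S)\cap b^\perp$, and let $\mathsf Q_B$ project onto $\operatorname{ran}1_B(\mathsf S)\cap\Omega^\perp$. Put $\Pi=\sum_B\Pi_B$ and $\mathsf Q=\sum_B\mathsf Q_B$.

We have $1_B(\mathsf S)\Omega\ne0$ for every interval. For bulk intervals this follows from (3.4) and (3.8), and for $B_0$ it follows from Lemma 4. Since

$$\Pi_B=1_B(S)-\frac{1_B(S)bb^T1_B(S)}{b^T1_B(S)b},$$

Lemma 2 also applies to products containing $\Pi_B$, with $\mathsf Q_B$ in the limit. The moment bounds on $\|S\|$ give convergence of the expectations used below.

By orthogonality and Jensen's inequality,

$$\mathbb E\|\mathbb E_Xy_n\|^2\le\mathbb E\|(I-\Pi)y_n\|^2+\sum_B\mathbb E\|\mathbb E_X\Pi_B\Sigma p(S)b\|^2. \tag{3.13}$$

The first term converges to $\|(I-\mathsf Q)y\|^2$. Since $y'\perp\mathcal K$, we have $\mathsf Q_By'=1_B(\mathsf S)y'$. Lemma 4 then gives $\|(I-\mathsf Q)y'\|\le\varepsilon$. So the limit of the first term is at most $(\|P_{\mathcal K}y\|+\varepsilon)^2$.

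We estimate the sum by Lemma 6 with $u=p(S)b$. The constants below do not depend on $\delta$. Since $\Pi_Bb=0$,

$$\|\Pi_Bu\|\le C\delta\,\|1_B(S)b\|.$$

Let $r_B$ be the rank of $\Pi_B$. For a bulk interval, $r_B/m\to F(B)\ge\delta/C$, and Lemma 5 gives

$$\lim\mathbb E\big\|\Pi_B[S,\Sigma^{-1}]\Pi_B\Sigma u\big\|^2=\big\|\mathsf Q_B[\mathsf S,D^{-1}]\mathsf Q_By\big\|^2\le C\delta^3\|1_B(\mathsf S)y\|^2.$$

For $B_0$, the rank is at least $n-m-1\ge m/C$. The corresponding limit is at most $C\delta^2\|y\|^2$, because $\|\mathsf S1_{B_0}(\mathsf S)\|\le\delta$.

The event that some bulk interval has $r_B-1<mF(B)/2$ depends only on $X$ and has vanishing probability. Its contribution is negligible by the moment bounds. Hence the upper limit of the sum in (3.13) is at most

$$C\delta^2+C\delta^{-2}\delta^3\sum_B\|1_B(\mathsf S)y\|^2=O(\delta).$$

Let $\delta\to0$ and then $\varepsilon\to0$. □

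**Theorem 2.** *Let Assumptions 1 and 2 hold, and let $R$ be given by (1.2). Then*

$$R_n^*(\Sigma_0)\to R.$$

*The infimum of the expected variance at $\Sigma_0$ over equivariant rules has the same limit. Moreover, in the randomized model,*

$$\limsup\ \sup_w\ \mathbb E\big[2b^Tw-w^T\Sigma w\big]\le\frac1R, \tag{3.14}$$

*where $w$ ranges over all possibly randomized functions of $X$, with no budget constraint.*

*Proof.* By Lemma 3 and Theorem 1(c), the maximum of $2\langle\Omega,u\rangle-\langle u,Du\rangle$ over $\mathcal K$ is $1/R$. Its maximizer $u_*$ satisfies $P_{\mathcal K}(Du_*-\Omega)=0$. Choose a polynomial $p$ with $\|p(\mathsf S)\Omega-u_*\|\le\varepsilon$. In the notation of Lemma 7, $\|P_{\mathcal K}y\|\le t_+\varepsilon$.

Put $u=p(S)b$ and $\Phi(w)=2b^Tw-w^T\Sigma w$. Then

$$\Phi(w)\le\Phi(u)-2(w-u)^Ty_n-t_-\|w-u\|^2.$$

Condition on $X$ and on the independent randomization of $w$, and maximize over $w-u$. This gives

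$$\mathbb E\,\Phi(w)\le\mathbb E\,\Phi(u)+t_-^{-1}\,\mathbb E\|\mathbb E_Xy_n\|^2.$$

The right side does not depend on $w$. By Lemmas 2 and 7, its upper limit is at most $1/R+t_+^2\varepsilon^2/t_-$. This proves (3.14).

If $b^Tw=1$, applying (3.14) to $w/R$ gives $\mathbb E[w^T\Sigma w]\ge R-o(1)$, uniformly over rules. A supremum over $\mathcal G$ is at least the Haar average, so $\liminf R_n^*\ge R$.

Conversely, consider the rule that returns $w_k$ when it is defined and $\|w_k\|^2\le2t_+/t_-$, and returns $b$ otherwise. It is bounded and equivariant. By Theorem 1(b), it equals $w_k$ with probability tending to one, and its expected variance converges to $R_k$. Since $R_k\to R$, both remaining claims follow. □

**Corollary 1.** *Let Assumption 1 hold, and let $C$ be the constant of Theorem 1(c). For every fixed $k\ge1$ and $\varepsilon>0$,*

$$\sup_{\Sigma,\,b}\ \mathbb P\Big(\big|w_k^T\Sigma w_k-R_n^*(\Sigma)\big|>Ck^{-2/9}+\varepsilon\Big)\to0,$$

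*where the supremum is over all unit vectors $b$ and all $\Sigma$ with spectrum in $[t_-,t_+]$.*

*Proof.* Otherwise the probability stays bounded away from zero along some sequence of pairs $(\Sigma,b)$. Assumption 2 holds along a subsequence, and there Theorems 1 and 2 give a contradiction. □

## 4. Explicit comparisons

We compare the method with the two standard forms of shrinkage by exact calculation. Throughout this section, $n=m$ and $H=\delta_1$. By (3.1) and (3.2), $|\omega-1|\ge1$ everywhere. The bulk is $(0,4)$, parametrized by

$$\lambda=2+2\cos\phi,\qquad \omega=1+e^{i\phi},\qquad 0<\phi<\pi.$$

**Nonlinear shrinkage.** Let $e\perp b$ be a unit vector, let $0<a<1$, and take $\Sigma=I+a(be^T+eb^T)$. Then $\nu=\frac12(\delta_{1-a}+\delta_{1+a})$. Since $\omega\ne1\pm a$, equation (3.4) shows that $\Lambda$ has a density supported in the bulk, and that

$$\mathbb E[\tau\mid\Lambda]=1+\frac{2a^2\cos\phi}{1+a^2}.$$

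Formula (1.2) becomes

$$\frac1R=\frac2\pi\int_0^\pi\frac{(1+a^2)^2\sin^2\phi\,d\phi}{\big((1+a^2)^2-4a^2\cos^2\phi\big)\big(1+a^2+2a^2\cos\phi\big)}.$$

Use partial fractions and the identity $\frac2\pi\int_0^\pi\frac{\sin^2\phi}{s\pm\cos\phi}d\phi=2(s-\sqrt{s^2-1})$ for $s>1$. We find

$$R=\tfrac12\Big(1-a^2+\sqrt{(1-a^2)(1+3a^2)}\Big). \tag{4.1}$$

As a check, this example is a regression with identity feature covariance, and (4.1) agrees with the optimal ridge prediction error in that setting [9].

The oracle that nonlinear shrinkage [14, 15] seeks to imitate is $\hat\Sigma=\sum_i(u_i^T\Sigma u_i)u_iu_i^T$, where the $u_i$ are the eigenvectors of $S$. By (3.8) and Lemma 4, the spectral measure of $\mathsf S$ at $\Omega$ has no atoms. Lemma 2 therefore gives $\max_i|u_i^Tb|\to0$, and hence $\|\hat\Sigma-I\|\to0$, in probability. The variance of the resulting portfolio converges to $b^T\Sigma b=1$.

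By (4.1), $R\to0$ as $a\to1$. Thus, for suitable fixed $a$ and $k$, Algorithm 1 improves on this oracle by any prescribed factor.

**Ridge shrinkage.** Fix $s>0$, and let $z\to-s$ in (3.10). The portfolio proportional to $(S+sI)^{-1}b$ has limiting variance

$$\frac{\mathbb E[\tau q(\Lambda)^2]}{(\mathbb E\,q(\Lambda))^2},\qquad q(\lambda)=\frac1{\lambda+s}.$$

By the Cauchy–Schwarz inequality, this equals $R$ exactly when $\mathbb E[\tau\mid\Lambda]$ is proportional to $\Lambda+s$. For $\nu=\frac12(\delta_1+\delta_{1+a})$ with $0<a<1$, we have

$$\mathbb E[\tau\mid\Lambda]=1+\frac a{2+a^2-2a\cos\phi},$$

which is not affine in $\Lambda$. In this case every fixed ridge parameter is strictly suboptimal.

## 5. Application to factor markets and regression

### 5.1. Factor markets

A market factor produces an eigenvalue that grows with $n$, which Assumption 1 excludes. A fixed number of such factors can be handled by removing the leading sample eigenvectors.

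Let $\Sigma=\Sigma_1\oplus\Sigma'$ on $\mathcal U\oplus\mathcal U^\perp$. The subspace $\mathcal U$ is unknown, but its dimension $r$ is fixed and known. Let $Q$ project onto $\mathcal U^\perp$. Let $\hat Q$ project onto the orthogonal complement of the $r$ leading eigenvectors of $S$.

**Corollary 2.** *Let the rows of $X$ be independent $N(0,\Sigma)$ vectors. Suppose that $\lambda_{\min}(\Sigma_1)\to\infty$ and $\|Qb\|\to\varrho>0$. Suppose also that $(\Sigma',Qb/\|Qb\|)$ satisfies Assumptions 1 and 2, with limiting risks $R_k$ and $R$.*

*Then Algorithm 1, run with $\hat Qb$ and $\hat Q\zeta$ in place of $b$ and $\zeta$, gives $b^Tw_k=1$ and $w_k^T\Sigma w_k\to R_k/\varrho^2$ in probability. If a sequence of rules has variance at most $R'+o_P(1)$ uniformly over the covariances $O\Sigma O^T$, $O\in\mathcal G$, then $R'\ge R/\varrho^2$.*

*Proof.* For $u=(u_1,u')$, write

$$Xu/\sqrt m=Y_1\Sigma_1^{1/2}u_1+X'u'.$$

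Here $Y_1$ and $X'$ are independent, and $Y_1^TY_1\to I_r$. By interlacing, $\|S\hat Q\|\le\|X'\|^2=O_P(1)$.

The $\mathcal U$-component of $Su$ is $\Sigma_1^{1/2}Y_1^TXu/\sqrt m$. It is bounded on unit vectors in the range of $\hat Q$. Hence, uniformly over those vectors,

$$\Sigma_1^{1/2}u_1=-Y_1^+X'u'+o_P(1), \tag{5.1}$$

where $Y_1^+$ is the pseudoinverse. In particular $u_1=o_P(1)$. Since $\hat Q$ and $Q$ have equal ranks, $\|\hat Q-Q\|\to0$. Equation (5.1) also gives

$$\|S\hat Q-S'\|\to0,\qquad S'=X'^T(I-Y_1Y_1^+)X'.$$

Given $Y_1$, the matrix $mS'/(m-r)$ is a sample covariance matrix with $m-r$ observations, independent of $Y_1^+X'$. Let $w_k'$ be the output of the algorithm for $(S',Qb,Q\zeta)$. Then $\|w_k-w_k'\|\to0$, and independence gives $Y_1^+X'w_k'=O_P(m^{-1/2})$. By (5.1), the factor part of the variance of $w_k$ vanishes. Theorem 1 and rescaling give the limit $R_k/\varrho^2$. Also $b^Tw_k=(\hat Qb)^Tw_k=1$.

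For the lower bound we may assume $R'>0$. Average only over the rotations that fix $Qb$ and every point of $\mathcal U$. The $\mathcal U$-coordinates of the data then act as independent randomization.

If $w^T\Sigma w\le R'+o_P(1)$, then $(Qb)^Tw\to1$ and $\|Qw\|^2\le R'/t_-+o_P(1)$. Let $v=Qw/R'$ when $\|Qw\|^2\le1+R'/t_-$, and let $v=0$ otherwise. Then

$$\liminf\ \mathbb E\big[2(Qb)^Tv-v^T\Sigma'v\big]\ge\frac1{R'}.$$

By (3.14) and rescaling, the left side is at most $\varrho^2/R$. □

### 5.2. Regression

Let each row of $X$ consist of a response followed by $n-1$ features, and take $b=(1,0,\dots,0)^T$. A rule is then $w=(1,-\hat\theta)$, and $w^T\Sigma w$ is the prediction error of the coefficient vector $\hat\theta$. The group $\mathcal G$ is the orthogonal group of the feature space.

Suppose that the joint law of response and features satisfies Assumptions 1 and 2. Theorem 2 then says that (1.2) is the least limiting expected prediction error of any rotation-equivariant coefficient estimator. This class includes ridge regression, principal component regression, partial least squares and gradient descent from zero, with any rotation-invariant tuning. Algorithm 1 approaches that value without knowing the feature covariance, the noise level, or the alignment of the signal with the features.

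## 6. Conclusions

For Gaussian returns in proportional dimensions with a bounded, nondegenerate spectrum, the least true variance attainable by an equivariant rule is given asymptotically by (1.2). A CG method with one additional term approaches this value in a number of iterations independent of the dimension, and it estimates its own risk consistently.

The results are asymptotic: $n\to\infty$ is taken first and $k\to\infty$ second. We give no finite-sample error bound and report no numerical experiments. The exponent $2/9$ is not claimed to be sharp. For rules that use asset labels, such as long-only or sparse portfolios, the lower bound holds in the worst case over rotations, and such rules may do better for a particular covariance matrix.
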